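# Bayesian Inference Forgetting to Arbitrary Accuracy at Near-Optimal Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Fu, He, Xu and Tao remove data from a Bayesian posterior by translating its samples along an influence function. A translation cannot change the shape of a distribution. When $m$ of $n$ records are deleted in dimension $d$, it can leave a KL divergence of order $dm^2/n^2$ to the retrained posterior. This paper replaces the translation with a *pathwise influence function*, which maps a posterior sample exactly to a sample of the retrained posterior. For smooth, strongly log-concave posteriors with $d=O(n)$, we turn it into an algorithm that achieves KL divergence $\varepsilon$ with $O(m\log^4(n/\varepsilon))$ single-record gradient evaluations in expectation. The algorithm starts from one sample and needs no Hessian, cached statistic or Gaussian assumption. We also prove that any algorithm starting from one sample must read $\Omega(m)$ retained records to achieve $\varepsilon=o(m^2/n^2)$, so the cost is optimal up to the logarithmic factor.

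## 1 Introduction

Data protection law lets people withdraw their records from a trained model. When the model is a collection of Markov chain Monte Carlo (MCMC) samples, the direct response is to sample again, which takes at least a pass over the dataset however small the request is.

Fu et al. [1] proposed Bayesian inference forgetting (BIF) as an alternative. Their main result states that an influence function predicts the change in the minimizer of an energy function up to $O(1/n^2)$. For MCMC, the energy is minimized over *translations* of the posterior, and the KL certificate [1, Theorem 5.4] assumes that both posteriors are Gaussian. Fu, He and Tao [2] dropped that assumption. They obtained the sharpest certificate for this approach known to us,
$$\varepsilon=\mathrm{KL}\big(\pi_S(\cdot-\delta^*)\,\|\,\pi_{S-S'}\big)+O(m^4/n^3),$$
where $\pi_S$ is the posterior, $S'$ is the deleted set and $\delta^*$ is a locally optimal translation.

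However, no amount of computation reduces the first term. It is at least $dm^2/(4(n+1)^2)$ already in a Gaussian model, which is a constant when $d=n$ and $m=\sqrt n$.

This paper removes that error floor and determines, up to logarithms, the cost of doing so.

- **Exact influence function.** We define a random vector $\mathcal I_\infty$ of size $O(m/n)$ such that $\theta\sim\pi_S$ implies $\theta+\mathcal I_\infty\sim\pi_{S-S'}$, with no remainder (Theorem 4.1).
- **Forgetting algorithm.** For every $\varepsilon\ge e^{-n/2}$ we achieve $\varepsilon$-certified removal with $O(m\log^4(n/\varepsilon))$ gradient evaluations per sample, if the log-likelihoods have Lipschitz third derivatives. With only Lipschitz Hessians, the order of smoothness used in [1, 2], the cost is $O((m+n^{2/3})\log^4(n/\varepsilon))$ (Theorem 5.1).
- **Lower bound.** An algorithm that starts from one sample and reads at most $m/500$ retained records on average cannot certify $\varepsilon<(m/40n)^2$ (Theorem 6.1).

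For example, one record can be forgotten to accuracy $n^{-100}$, in dimension $d=n$, with $O(\log^4 n)$ gradients. Our results concern the MCMC part of BIF. We make no new claim about variational inference.

Sections 2 and 3 cover earlier work and notation. Section 4 constructs the influence function, and Section 5 gives the algorithm. Sections 6 and 7 treat optimality and generalization. The longer proofs are in the appendices.

## 2 Related Works

**Forgetting.** Guo et al. [3] certify removal from a minimizer by a Newton step. Giordano et al. [4] expand such minimizers to every order in the data weights, which already sharpens the parametric part of [1]. Chourasia and Shah [5] and Chien et al. [6] unlearn by continuing noisy gradient descent, at a cost counted in full gradients or epochs. Bermudez et al. [7] and Montcho et al. [8] characterize the retrained posterior by variational problems over measures. Chang et al. [9] perturb posterior samples to improve leave-one-out importance sampling.

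**Sampling with subsampled data.** Chen et al. [10] sample a well-conditioned finite-sum target to high accuracy with $\widetilde O(n+\sqrt{nd})$ gradients, which is the cost of retraining in our setting. Lee, Mangoubi and Vishnoi [11] track a posterior under insertions with $\mathrm{poly}(d,1/\varepsilon,\log n)$ gradients per record, by caching a gradient for every record. Our cost is free of $d$, polylogarithmic in $1/\varepsilon$, and requires no cache.

**Techniques.** Running a chain backwards and reusing the implied randomness is the idea of Fill's algorithm [12]. The linearization of our influence function is the tangent process of sensitivity analysis [13]. Antithetic subsampling comes from Giles et al. [14] and Majka et al. [15]. Our acceptance rule is a multilevel form of first-order rejection sampling, as presented in [10]. Our denoising phase is the proximal sampler [16], subsampled as in [10, 17]. The new elements are the exact influence function, its estimation with errors proportional to $m/n$, the resulting cost bound, and the lower bound.

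## 3 Preliminaries

Let $S$ consist of $n$ records. Let $S'\subset S$ have size $1\le m\le n/2$, and put $R=S-S'$ and $\rho=m/n$. With $h$ the negative log-likelihood and $f$ the negative log-prior, the energy and the posterior on $\mathbb R^d$ are
$$F(\theta,S)=\sum_{z\in S}h(\theta,z)+f(\theta),\qquad \pi_S\propto e^{-F(\cdot,S)}.$$

**Stochastic gradients.** For $\omega=(z,z')$ uniform on $R\times S'$, define
$$r_\omega=(1-\rho)h(\cdot,z)+f/n,\qquad u_\omega=r_\omega+\rho\,h(\cdot,z').$$
Their means are $r=F(\cdot,R)/n$ and $u=F(\cdot,S)/n$.

**Norms.** We write $|\cdot|$ for the Euclidean norm and $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. Derivatives carry operator norms. If $X$ has density proportional to $e^{-\Phi}$, where $\Phi$ is smooth and $\alpha$-strongly convex with minimizer $x^\circ$, then
$$\|X-x^\circ\|_q\le\sqrt{(d+q)/\alpha}\qquad(q\ge2).\tag{1}$$
Indeed, integration by parts gives $\alpha\,\mathbb E|X-x^\circ|^q\le(d+q-2)\,\mathbb E|X-x^\circ|^{q-2}$. We also use the following consequence of Pinsker's inequality:
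$$\mathrm{TV}\big(\mathcal N(x,\eta I),\mathcal N(x',\eta I)\big)\le|x-x'|/(2\sqrt\eta).\tag{2}$$

## 4 Pathwise Influence Functions

### 4.1 Certified Removal and Its Cost

A *forgetting algorithm* receives one sample $\theta\sim\pi_S$ and the set $S'$, and may query the retained records. It holds no other information about them. Its *cost* is the expected number of evaluations of $\nabla f$ and $\nabla h(\cdot,z)$.

**Definition 4.1** (after [1]). The algorithm performs *$\varepsilon$-certified knowledge removal* if the law $\nu$ of its output satisfies $\mathrm{KL}(\nu\|\pi_R)\le\varepsilon$.

**Assumption 4.1.** For constants $0<\lambda\le1\le L$:

1. $d\le Ln$, and both $F(\cdot,S)$ and $F(\cdot,R)$ are $\lambda n$-strongly convex;
2. every $\varphi\in\{f\}\cup\{h(\cdot,z):z\in S\}$ satisfies $|\nabla\varphi(0)|\le L$, and $\nabla\varphi$ and $\nabla^2\varphi$ are $L$-Lipschitz.

**Assumption 4.2.** For each such $\varphi$, the derivative $\nabla^3\varphi$ exists and is $L$-Lipschitz.

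The individual terms need not be convex, unlike in [1, 2]. On the other hand, our conditions are global, and Corollary 5.2 gives a local version. One model satisfying both assumptions is $h(\theta,(x,y))=\log(1+e^{-y\langle x,\theta\rangle})+\lambda|\theta|^2$ with $|x|\le1$, $y=\pm1$ and a standard Gaussian prior.

Assumption 4.1 is in force unless stated otherwise. We set
$$(\kappa,Q)=\begin{cases}(1,\ m)&\text{if Assumption 4.2 holds},\\ (n/m,\ m+n^{2/3})&\text{otherwise.}\end{cases}$$
In both cases, for $n\ge8$,
$$m\le Q\le n,\qquad \kappa m\le Q^{3/2}.\tag{3}$$

The letters $c,C$ denote positive constants that depend only on $\lambda$ and $L$ and may change between lines. Both minimizers have norm at most $2L/\lambda$, so (1) gives
$$\|X\|_q\le C\qquad\text{for }X\sim\pi_S\text{ or }X\sim\pi_R,\quad 2\le q\le n.\tag{4}$$

### 4.2 An Exact Influence Function

Start the Langevin diffusion of $\pi_S$ at the given sample, with an independent Brownian motion $B$:
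$$dX_t=-\nabla u(X_t)\,dt+\sqrt{2/n}\,dB_t,\qquad X_0=\theta .$$
We read this path backwards, as a possible history of $\theta$, and compute where that history would have led without $S'$.

**Definition 4.2.** The *pathwise influence function* with horizon $T$ is $\mathcal I_T=D_T$, where
$$\dot D_t=\nabla u(X_{T-t})-\nabla r(X_{T-t}+D_t),\qquad D_0=0.\tag{5}$$

**Theorem 4.1.** Let $\theta\sim\pi_S$. Then $\mathcal I_T$ converges in $L^2$ to a limit $\mathcal I_\infty$, with $\|\mathcal I_T-\mathcal I_\infty\|_2\le C\rho e^{-\lambda T}$, and
$$\theta+\mathcal I_\infty\sim\pi_R .$$

*Proof.* We have $|\nabla u(x)-\nabla r(x)|\le\rho L(1+|x|)$. Strong convexity of $r$ then gives
$$|D_t|\le\rho L\int_0^te^{-\lambda(t-s)}(1+|X_{T-s}|)\,ds .$$
By stationarity and (4), $\|D_t\|_2\le C\rho$.

Let $D'$ solve (5) with horizon $T'>T$. Then $D_t$ and $D'_{T'-T+t}$ solve the same equation, which contracts at rate $\lambda$. Hence $|\mathcal I_{T'}-\mathcal I_T|\le e^{-\lambda T}|D'_{T'-T}|$. This proves the convergence and its rate.

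A stationary Langevin diffusion is reversible, so $(X_{T-t})_{t\le T}$ has the law of $(X_t)_{t\le T}$. Therefore
$$X_{T-t}=X_T-\int_0^t\nabla u(X_{T-s})\,ds+\sqrt{2/n}\,\widetilde B_t$$
for a Brownian motion $\widetilde B$ independent of $X_T$. Adding the integral of (5), we see that $Y_t=X_{T-t}+D_t$ satisfies
$$dY_t=-\nabla r(Y_t)\,dt+\sqrt{2/n}\,d\widetilde B_t,\qquad Y_0\sim\pi_S .$$
This is the Langevin diffusion of $\pi_R$. So the law of $Y_T=\theta+\mathcal I_T$ tends to $\pi_R$ as $T\to\infty$. ∎

**Remark 4.1.** Switch off the noise and let $\theta$ minimize $F(\cdot,S)$. Then $\mathcal I_\infty$ is the displacement of the minimizer. Its first-order approximation is the influence function of [1, Corollary 4.2].

### 4.3 Estimation from Subsampled Data

Let $d\beta_t=-\beta_t\,dt+\sqrt{2/n}\,dB_t$ with $\beta_0=0$. Then $P_t=X_t-\beta_t$ solves the ordinary differential equation
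$$\dot P_t=-\nabla u(P_t+\beta_t)+\beta_t,\qquad P_0=\theta .$$
Thus $\mathcal I_T$ is a deterministic function of $(\theta,\beta)$. Since $\beta$ is a Gaussian Markov process, it can be drawn lazily at the times where it is needed.

**Two-pass estimator.** Let $T/\gamma$ be an integer. For $0\le j<T/\gamma$, draw $\omega_j,\omega_j'$ and times $s_j,s_j'$ uniform on $[j\gamma,(j+1)\gamma]$, all independently. Starting from $\hat P_0=\theta$ and $\hat D_0=0$, compute
$$\hat P_{j+1}=\hat P_j-\gamma\big[\nabla u_{\omega_j}(\hat P_j+\beta_{s_j})-\beta_{s_j}\big],\qquad \hat X_t=\hat P_{\lfloor t/\gamma\rfloor}+\beta_t,$$
and then
$$\hat D_{j+1}=\hat D_j-\gamma\big[\nabla r_{\omega_j'}(\hat X_{T-s_j'}+\hat D_j)-\nabla u_{\omega'_j}(\hat X_{T-s_j'})\big].$$
The output is $\hat{\mathcal I}^\gamma=\hat D_{T/\gamma}$.

**Antithetic difference.** Run one fine copy with step $\gamma/2$ and two coarse copies with step $\gamma$. In each pass, the fine copy uses two pairs $(\omega,s)$ per coarse interval. Give one pair to each coarse copy, using a fresh fair coin to decide which. Each copy then has the law of the two-pass estimator with its own step size. Put
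$$\Delta^\gamma=\hat{\mathcal I}^{\gamma/2}-\tfrac12\big(\hat{\mathcal I}^\gamma_1+\hat{\mathcal I}^\gamma_2\big).$$
Both $\hat{\mathcal I}^\gamma$ and $\Delta^\gamma$ take $O(T/\gamma)$ gradients.

**Theorem 4.2.** Condition on $\theta$ and $\beta$ with $|\theta|\le K$ and $\sup_{t\le T}|\beta_t|\le K$. There are $c,C$, depending only on $\lambda,L,K$, such that for all $q\ge2$ with $q\gamma\le c$,
$$\|\hat{\mathcal I}^\gamma-\mathcal I_T\|_q\le C\rho\sqrt{q\gamma},\qquad \|\Delta^\gamma\|_q\le C\kappa\rho\,q\gamma .$$

The proof is in Appendix A. Two features matter below. Both bounds carry the factor $\rho$, and $\Delta^\gamma$ shrinks in inverse proportion to its cost.

## 5 The Forgetting Algorithm

The algorithm first draws $y\sim\mathcal N(\theta+\mathcal I_T,\eta I)$, without ever computing $\mathcal I_T$ accurately. It then removes the added noise. Up to logarithms, and when $\kappa=1$, these phases cost $\rho^2/\eta$ and $n^2\eta$. Both equal $m$ at $\eta=m/n^2$.

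### 5.1 Rejection Sampling with Multilevel Estimates

Suppose that, given a vector $Z$, we can draw independent copies of real random variables $W_0,\dots,W_k$. Let $b_\ell=2^{-\ell-1}$. The routine **Tilt** repeats the following trial until it accepts.

1. Draw $Z\sim\mathcal N(0,I)$.
2. For each $\ell$, draw $N_\ell\sim\mathrm{Poisson}(2b_\ell)$. Draw $N_\ell$ copies of $W_\ell$ and clip them to $[-b_\ell,b_\ell]$, obtaining values $\bar W_{\ell,i}$.
3. Return $Z$ with probability $\prod_{\ell}\prod_{i\le N_\ell}(b_\ell+\bar W_{\ell,i})/(2b_\ell)$.

**Lemma 5.1.** Tilt draws at most $e^22^{-\ell}$ copies of $W_\ell$ in expectation. Its output density is at most $e^2$ times the standard Gaussian density. Suppose in addition that, for some $p\ge1$ and some function $\phi$,
$$\|W_\ell\|_{2p}\le b_\ell/e\ \ \text{for all }\ell,\qquad \Big\|\phi(Z)-\sum_\ell\mathbb E[W_\ell\mid Z]\Big\|_2\le Ce^{-p},\qquad \|e^{\phi(Z)}\|_2\le C .$$
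Then the output is within $C'e^{-p}$ in total variation of the law proportional to $e^{\phi}\,\mathcal N(0,I)$, where $C'$ depends only on $C$.

*Proof.* Let $\bar\phi(Z)=\sum_\ell\mathbb E[\bar W_{\ell}\mid Z]\in[-1,1]$, where $\bar W_\ell$ is a clipped copy. By the Poisson generating function, a trial accepts $Z$ with probability $\exp(\bar\phi(Z)-\sum_\ell b_\ell)\ge e^{-2}$. So the output law is proportional to $e^{\bar\phi}\mathcal N(0,I)$, which gives the density bound. Wald's identity gives the expected counts.

Clipping changes $W_\ell$ by at most $b_\ell e^{-p}$ in $L^2$, because
$$\mathbb E\big[W_\ell^2\,\mathbf 1\{|W_\ell|>b_\ell\}\big]\le b_\ell^{2-2p}\,\mathbb E|W_\ell|^{2p}\le b_\ell^2e^{-2p}.$$
Hence $\|\phi-\bar\phi\|_2\le(C+1)e^{-p}$. The total variation distance is at most
$$\mathbb E|e^\phi-e^{\bar\phi}|\big/\mathbb Ee^{\bar\phi}\le e\,\|\phi-\bar\phi\|_2\,(\|e^\phi\|_2+e).\qquad∎$$

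### 5.2 Pathwise Forgetting

Let $c_0\in(0,1]$ be a sufficiently small constant depending on $\lambda$ and $L$. Set
$$p=\lceil\log(n^7/\varepsilon)\rceil,\qquad T=\frac p\lambda,\qquad \eta=\frac Q{n^2},\qquad \gamma_\ell=\frac{2^{-\ell}\,T}{\lceil Tp^2Q/c_0\rceil},$$
$$\tau=\frac{c_0}{pn^2},\qquad \sigma^2=\frac{\eta\tau}{\eta+\tau},\qquad J=1+\lceil p(1+\eta/\tau)\rceil .$$

**(1) Transport phase.** All estimators share the same $\theta$ and $\beta$ and are otherwise independent. Draw a pilot copy $\tilde{\mathcal I}$ of $\hat{\mathcal I}^{\gamma_0}$. Obtain $Z$ from Tilt with
$$W_0=\frac{\langle\hat{\mathcal I}^{\gamma_0}-\tilde{\mathcal I},Z\rangle}{\sqrt\eta},\qquad W_\ell=\frac{\langle\Delta^{\gamma_{\ell-1}},Z\rangle}{\sqrt\eta}\quad(1\le\ell\le3p).$$
Set $y=\theta+\tilde{\mathcal I}+\sqrt\eta\,Z$.

**(2) Denoising phase.** Set $x_0=y$. For $j=0,\dots,J-1$, draw $v_j\sim\mathcal N(x_j,\tau I)$ and put $\mu_j=(\tau y+\eta v_j)/(\eta+\tau)$. Obtain $Z$ from Tilt with the single variable
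$$W_0=-n\sigma\,\langle\nabla r_\omega(\mu_j+U\sigma Z),Z\rangle,\qquad U\sim\mathrm{Unif}[0,1],$$
and set $x_{j+1}=\mu_j+\sigma Z$.

**(3) Output.** Return $x_J$ if $|x_J|\le n$. Otherwise return a uniform point of $[0,1]^d$.

### 5.3 Theoretical Guarantee

**Theorem 5.1** (main theorem). Suppose Assumption 4.1 holds, $n\ge n_0(\lambda,L)$ and $e^{-n/2}\le\varepsilon\le1$. Then pathwise forgetting performs $\varepsilon$-certified knowledge removal, at cost at most
$$C\,(m+n^{2/3})\log^4(n/\varepsilon).$$
If Assumption 4.2 also holds, the cost is at most
$$C\,m\log^4(n/\varepsilon).$$

The proof is in Appendix B. It bounds the error of each phase in total variation, and then passes to KL divergence through a crude bound on the density ratio.

The output is again a single sample with no attached state, so the algorithm can be iterated.

**Corollary 5.1.** Suppose the input law is within $\delta$ of $\pi_S$ in total variation. Process $k$ requests, fixed in advance, each satisfying the hypotheses of Theorem 5.1. Then the final output is within $\delta+k\sqrt{\varepsilon/2}$ of the final posterior in total variation.

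*Proof.* Each request applies a Markov kernel, which cannot increase total variation. By Pinsker's inequality, each request adds an error of at most $\sqrt{\varepsilon/2}$. ∎

As in [1], regularity may be known only on a compact region containing both minimizers. Let $\mathbb B_a$ be the ball of radius $a$ about the origin.

**Corollary 5.2.** Suppose the convexity and smoothness conditions of Assumption 4.1, or of both assumptions, hold only on $\mathbb B_{3a}$. Suppose both energies have a critical point in $\mathbb B_{a/2}$, and $d\le\lambda a^2n/60$. Then an algorithm that evaluates values and gradients achieves
$$\mathrm{TV}(\nu,\pi_R)\le\sqrt\varepsilon+\pi_S(\mathbb B_a^c)+\pi_R(\mathbb B_a^c)+2e^{-\lambda a^2n/60}$$
at the cost stated in Theorem 5.1. Here $C$ and $n_0$ also depend on $a$.

The proof is in Appendix B.

## 6 Optimality Analysis

Consider the Gaussian location model
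$$h(\theta,z)=\tfrac12|\theta-ze_1|^2,\qquad f(\theta)=\tfrac12|\theta|^2,\qquad z\in\{0,1\},\quad d\le n,$$
where $e_1$ is the first coordinate vector. It satisfies both assumptions with $\lambda=1/2$ and $L=1$.

**Theorem 6.1.** In this model, for all sufficiently large $n$ and all $1\le m\le n/2$:

1. Every translate $\nu$ of $\pi_S$ has $\mathrm{KL}(\nu\|\pi_R)\ge dm^2/(4(n+1)^2)$.
2. Suppose a forgetting algorithm performs $\varepsilon$-certified knowledge removal on every dataset, with $\varepsilon<(m/40n)^2$. Then on some dataset it reads more than $m/500$ retained records in expectation.

The proof is in Appendix C. Part 1 applies to the MCMC algorithms of [1, 2]. Part 2 allows unlimited computation and free access to $S'$. Its idea is that a sample from $\pi_R$ carries *more* information about the retained records than a sample from $\pi_S$ does, and the difference has to be read from the data.

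A gradient evaluation reads at most one record. So, under Assumptions 4.1 and 4.2, the optimal worst-case cost is $m$ up to logarithmic factors whenever $n^{-O(1)}\le\varepsilon<(m/40n)^2$. The lower bound does not apply to algorithms that cache statistics of the data.

## 7 Generalization Analysis

For a loss with values in $[0,1]$, let $\mathrm{gen}(\nu)$ be the expected risk of $\nu$ minus its empirical risk on $R$.

**Corollary 7.1.** Under the hypotheses of Theorem 5.1, the output law satisfies $|\mathrm{gen}(\nu)-\mathrm{gen}(\pi_R)|\le\sqrt{2\varepsilon}$.

*Proof.* Each of the two risks changes by at most $\mathrm{TV}(\nu,\pi_R)\le\sqrt{\varepsilon/2}$. ∎

Every generalization bound for the retrained posterior therefore transfers to the processed one. For any fixed $k$, an additive loss of $n^{-k}$ costs $O(Q\log^4n)$.

## 8 Conclusion

The error floor of translation-based forgetting can be removed at a cost nearly proportional to the number of deleted records, and that cost is necessary without cached statistics. Our bounds are in expectation and per sample, and they concern requests chosen independently of the sample. We leave open whether the term $n^{2/3}$ is needed without Assumption 4.2, and whether $\varepsilon=0$ is attainable at similar cost.

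## Appendix A. Proofs in Section 4

**Lemma A.1.** Let $(e_j)$ be adapted to a filtration $(\mathcal F_j)$, with $e_0=0$ and
$$e_{j+1}=(I-\gamma A_j)e_j+\gamma g_j+\gamma\xi_j .$$
Suppose $A_j$ and $g_j$ are $\mathcal F_j$-measurable, $A_j$ is symmetric with spectrum in $[\lambda,C]$, and $\mathbb E[\xi_j\mid\mathcal F_j]=0$. Suppose also that $\|g_j\|_q\le G$ and $\|\xi_j\|_q\le C\|e_j\|_q+H$ for some $q\ge2$. If $q\gamma\le c'$, then
$$\|e_j\|_q\le C'\big(G+H\sqrt{q\gamma}\big)\quad\text{for all }j,$$
where $c',C'$ depend only on $\lambda$ and $C$.

*Proof.* We use a standard inequality (cf. [18]): if $\mathbb E[Y\mid X]=0$, then
$$\|X+Y\|_q^2\le\|X\|_q^2+(q-1)\|Y\|_q^2 .$$
To verify it, put $\psi(t)=\mathbb E|X+tY|^q$. Then $\psi'(0)=0$, and Hölder's inequality gives $\psi''\le q(q-1)\psi^{1-2/q}\|Y\|_q^2$. Hence $(\psi^{2/q})''\le2(q-1)\|Y\|_q^2$, and we integrate twice.

Write $a_j=\|e_j\|_q$. For small $c'$, the inequality and convexity of the square give
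$$a_{j+1}^2\le\big((1-\lambda\gamma)a_j+\gamma G\big)^2+q\gamma^2(Ca_j+H)^2\le\Big(1-\frac{\lambda\gamma}2\Big)a_j^2+\gamma\Big(\frac{G^2}\lambda+2q\gamma H^2\Big).$$
By induction, $a_j^2\le(2/\lambda)(G^2/\lambda+2q\gamma H^2)$. ∎

The next lemma treats both passes at once. Let $V(w,x;\omega,s)$ be a vector field with mean $\bar V(w,x;s)$ over $\omega$. Assume the following, uniformly in $(\omega,s)$, for some $\kappa\ge1$.

- **(V1)** $|V(w,x)|\le C(1+|w|+|x|)$.
- **(V2)** $|V(w,x)-V(w',x')|\le C|w-w'|+C(1+|w|)|x-x'|$.
- **(V3)** $\partial_w\bar V$ is symmetric with spectrum in $[\lambda,C]$.
- **(V4)** $\big|V(\frac{w+w'}2,\frac{x+x'}2)-\frac{V(w,x)+V(w',x')}2\big|\le C\kappa(1+|w|+|w'|)(|w-w'|^2+|x-x'|^2)$.

Let $x^*$ be a deterministic path with $|x^*|\le C$. Let $w^*$ solve $\dot w^*=-\bar V(w^*,x^*;t)$ with $|w^*(0)|\le C$. By (V1) and (V3), $|w^*|$ and $|\dot w^*|$ are bounded by a constant.

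A *pass* with step $\gamma$ and input path $x$ is the recursion
$$w_0=w^*(0),\qquad w_{j+1}=w_j-\gamma V(w_j,x(s_j);\omega_j,s_j).$$
Its output path is $w(t)=w_{\lfloor t/\gamma\rfloor}$. Call random paths $(x^0,x^1,x^2)$ a *$\kappa$-approximation* of $x^*$ if, for all $t\in[0,T]$ and all $q\ge2$ with $q\gamma\le c$,
$$\max_i\|x^i(t)-x^*(t)\|_q\le C\sqrt{q\gamma},\qquad\|x^0(t)-\bar x(t)\|_q\le C\kappa q\gamma,\tag{6}$$
where $\bar x=(x^1+x^2)/2$.

**Lemma A.2.** Let $(x^0,x^1,x^2)$ be a $1$-approximation of $x^*$. Run a fine pass on $x^0$ and coarse passes on $x^1$ and $x^2$, coupled as in Section 4.3, with randomness independent of the inputs. Then the outputs $(w^0,w^1,w^2)$ form a $\kappa$-approximation of $w^*$. The new constants depend only on the old ones.

*Proof.* Let $\mathcal F_j$ be generated by the inputs and the randomness used before step $j$. We shrink $c$ so that bounds already established may be used at the indices $2q$ and $3q$.

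*First bound.* Take a coarse pass with input $x$. The fine pass is handled identically with step $\gamma/2$. Write $\mathbb E_s$ for the average over $s\in[j\gamma,(j+1)\gamma]$, and let $e_j=w_j-w^*(j\gamma)$. Then $e_j$ obeys the recursion of Lemma A.1 with
$$\begin{aligned}
A_je_j&=\mathbb E_s\big[\bar V(w_j,x(s);s)-\bar V(w^*(j\gamma),x(s);s)\big],\\
g_j&=\mathbb E_s\big[\bar V(w^*(s),x^*(s);s)-\bar V(w^*(j\gamma),x(s);s)\big],\\
\xi_j&=\mathbb E_s\bar V(w_j,x(s);s)-V(w_j,x(s_j);\omega_j,s_j).
\end{aligned}$$
Here $A_j$ is an average of matrices $\partial_w\bar V$, so (V3) applies to it. By (V2) and (6), $\|g_j\|_q\le C\sqrt{q\gamma}$. By (V1), $\|\xi_j\|_q\le C\|e_j\|_q+C$.

Lemma A.1 gives $\|e_j\|_q\le C\sqrt{q\gamma}$. Since $w^*$ is Lipschitz, the first bound in (6) holds at all times. In particular $\|w^i(t)\|_q\le C$.

*Second bound.* Now index all three passes by the coarse grid. Put $w^i_j=w^i(j\gamma)$, $\bar w_j=(w^1_j+w^2_j)/2$ and $e_j=w^0_j-\bar w_j$. Let $(\omega^i,s^i)$ be the pair given to coarse pass $i$ in interval $j$.

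Evaluating the second fine half-step at $w_j^0$, instead of at the intermediate iterate, changes it by a vector $\delta_j$. By (V1) and (V2), $\|\delta_j\|_q\le C\gamma^2$. Therefore
$$e_{j+1}=e_j-\gamma M_j+\delta_j,\qquad M_j=\frac12\sum_{i=1}^2\big[V(w^0_j,x^0(s^i);\omega^i,s^i)-V(w^i_j,x^i(s^i);\omega^i,s^i)\big].$$
By (V2), Hölder's inequality and the first bound, $\|M_j\|_q\le C\sqrt{q\gamma}$.

Because of the fair coin, given $\mathcal F_j$, each $s^i$ is uniform on the whole coarse interval and independent of $\omega^i$. Suppressing the argument $s$, we obtain
$$\begin{aligned}\mathbb E[M_j\mid\mathcal F_j]={}&\mathbb E_s\big[\bar V(w^0_j,x^0)-\bar V(\bar w_j,x^0)\big]+\mathbb E_s\big[\bar V(\bar w_j,x^0)-\bar V(\bar w_j,\bar x)\big]\\&+\mathbb E_s\big[\bar V(\bar w_j,\bar x)-\tfrac12\bar V(w^1_j,x^1)-\tfrac12\bar V(w^2_j,x^2)\big].\end{aligned}$$
We treat the three terms in turn.

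- The first equals $A_je_j$, with $A_j$ as in Lemma A.1.
- The second has $L^q$ norm at most $Cq\gamma$, by (V2) and the hypothesis on the inputs.
- The third has $L^q$ norm at most $C\kappa q\gamma$, by (V4), Hölder's inequality and the first bound.

Split $M_j$ and $\delta_j/\gamma$ into conditional means and centred parts. Lemma A.1 then applies with $G=C\kappa q\gamma$ and $H=C\sqrt{q\gamma}$, and gives $\|e_j\|_q\le C\kappa q\gamma$. Between coarse grid points, $w^0-\bar w$ changes by one fine half-step, whose $L^q$ norm is at most $C\gamma$. ∎

**Proof of Theorem 4.2.** The forward pass uses the field
$$V(w;\omega,s)=\nabla u_\omega(w+\beta_s)-\beta_s .$$
It does not depend on an input, and it satisfies (V1)–(V4) with $\kappa=1$. By Lemma A.2, the three forward paths form a $1$-approximation of the bounded path $P$. Their time reversals are therefore a $1$-approximation of $x^*(t)=P_{T-t}$.

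For the backward pass, write $D=\rho w$ and $\tilde x=x+\beta_{T-s}$. The field is
$$V(w,x;\omega,s)=\rho^{-1}\big[\nabla r_\omega(\tilde x+\rho w)-\nabla r_\omega(\tilde x)\big]-\nabla h(\tilde x,z').$$
It satisfies (V1), and its derivatives are
$$\partial_wV=\nabla^2r_\omega(\tilde x+\rho w),\qquad\partial_xV=\rho^{-1}\big[\nabla^2r_\omega(\tilde x+\rho w)-\nabla^2r_\omega(\tilde x)\big]-\nabla^2h(\tilde x,z').$$
Their norms are at most $C$ and $C(1+|w|)$, which gives (V2). Strong convexity of $r$ gives (V3).

The derivative $\partial_wV$ is $C$-Lipschitz in both variables, and $\partial_xV$ is $C$-Lipschitz in $w$. In the variable $x$, the derivative $\partial_xV$ is $(C/\rho)$-Lipschitz under Assumption 4.1, and $C(1+|w|)$-Lipschitz under Assumption 4.2. Taylor's formula now gives (V4) with the $\kappa$ of Section 4.1.

Apply Lemma A.2 at $t=T$ and multiply by $\rho$. ∎

## Appendix B. Proofs in Section 5

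**Proof of Theorem 5.1.** For large $n$ we have $2\le p\le n$. Also $\gamma_0\le c_0/(p^2Q)$, and $\tau/2\le\sigma^2\le\tau\le\eta\le1/n$. We use repeatedly that $\|\langle Y,Z\rangle\|_q\le\sqrt q\,\|Y\|_q$ when $Z\sim\mathcal N(0,I)$ is independent of $Y$. The constants in (7) and (10) below do not depend on $c_0$, and $c_0$ is chosen after them.

*Step 1: cost.* A copy of $W_\ell$ in the transport phase takes $C2^\ell T/\gamma_0$ gradients. By Lemma 5.1, this phase costs at most
$$C(3p+1)T/\gamma_0\le Cp^4Q .$$
The denoising phase costs $CJ\le Cp^2Q$.

*Step 2: transport.* We first bound $\theta$ and $\beta$. For a standard Brownian motion $B'$, we can write $\beta_t=\sqrt{2/n}\,e^{-t}B'_{(e^{2t}-1)/2}$. By scaling, the supremum of $|\beta|$ over any interval $[j,j+1]$ is stochastically dominated by $en^{-1/2}\sup_{t\le1}|B'_t|$.

By Lévy's inequality and Gaussian concentration, $\sup_{t\le1}|B_t'|$ exceeds $\sqrt d+\sqrt{2p}$ with probability at most $2e^{-p}$. Together with (4) and Markov's inequality, this shows that the hypothesis of Theorem 4.2 holds with $K=K(\lambda,L)$, except with probability $Cpe^{-p}$. Condition on such a pair $(\theta,\beta)$.

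By Theorem 4.2 with $q=p$, the pilot satisfies $|\tilde{\mathcal I}-\mathcal I_T|\le C\rho\sqrt{p\gamma_0}$, except with probability $e^{-p}$. Condition on such a pilot as well. Since $\rho/\sqrt\eta=m/\sqrt Q$, Theorem 4.2 and (3) give, for $\ell\ge1$,
$$\|W_0\|_{2p}\le\frac{Cmp\sqrt{\gamma_0}}{\sqrt Q}\le C\sqrt{c_0},\qquad\|W_\ell\|_{2p}\le\frac{C\kappa mp^{3/2}\gamma_{\ell-1}}{\sqrt Q}\le Cc_02^{-\ell}.\tag{7}$$
For small $c_0$, these are at most $b_0/e$ and $b_\ell/e$.

Let $\zeta=(\mathcal I_T-\tilde{\mathcal I})/\sqrt\eta$ and $\phi(Z)=\langle\zeta,Z\rangle$. Then $|\zeta|\le C$, so $\|e^\phi\|_2\le C$. The means of the levels telescope, so
$$\Big\|\phi(Z)-\sum_\ell\mathbb E[W_\ell\mid Z]\Big\|_2=\frac{|\mathcal I_T-\mathbb E\hat{\mathcal I}^{\gamma_{3p}}|}{\sqrt\eta}\le C2^{-3p/2}\le Ce^{-p}.$$
The law proportional to $e^\phi\mathcal N(0,I)$ is $\mathcal N(\zeta,I)$. By Lemma 5.1, the conditional law of $y$ is within $Ce^{-p}$ of $\mathcal N(\theta+\mathcal I_T,\eta I)$.

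Now remove the conditioning. By (2) and Theorem 4.1, replacing $\mathcal I_T$ with $\mathcal I_\infty$ adds an error of at most $C\rho e^{-p}/\sqrt\eta$. Since $\theta+\mathcal I_\infty\sim\pi_R$,
$$\mathrm{TV}\big(\mathrm{Law}(y),\ \pi_R*\mathcal N(0,\eta I)\big)\le Cne^{-p}.\tag{8}$$

*Step 3: ideal denoising.* The second phase depends on the first only through $y$. At the price of the error (8), we may therefore assume that $y=x_0^*+\sqrt\eta Z'$, with $x_0^*\sim\pi_R$ and an independent $Z'\sim\mathcal N(0,I)$. Given $y$, the law of $x_0^*$ is
$$\pi^y(x)\propto\exp\big(-nr(x)-|x-y|^2/(2\eta)\big).$$

An *ideal step* from $x_j$ draws $v_j\sim\mathcal N(x_j,\tau I)$. It then draws $x_{j+1}$ from the density proportional to
$$\pi^y(x)\,e^{-|x-v_j|^2/(2\tau)}\ \propto\ \exp\big(-nr(x)-|x-\mu_j|^2/(2\sigma^2)\big).\tag{9}$$
This is a Gibbs update, so it preserves $\pi^y$.

Two laws of the form (9), with centres $\mu$ and $\mu'$, can be coupled within distance $|\mu-\mu'|$ almost surely. To see this, run their Langevin diffusions from the same point with the same noise. The potentials are $\sigma^{-2}$-strongly convex, and their gradients differ by the constant $(\mu-\mu')/\sigma^2$. So the two diffusions stay within $|\mu-\mu'|$ of each other, and any weak limit point of their joint laws is such a coupling.

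Couple the ideal chains started at $x_0=y$ and at $x_0^*$ in this way, using the same Gaussian increments for $v_j$. Then
$$|x_j-x_j^*|\le\Big(\frac\eta{\eta+\tau}\Big)^j\sqrt\eta\,|Z'|,\qquad x_j^*\sim\pi_R .$$
At $j=J-1$ the contraction factor is at most $e^{-p}$. Applying (2) to the draw of $v_{J-1}$, we find that the ideal $x_J$ is within
$$e^{-p}\sqrt{\eta d/\tau}\le Cn^{3/2}e^{-p}$$
of $\pi_R$ in total variation.

The same coupling, with (1) and (4), gives $\|\mu_j\|_p\le C$ along the ideal chain, uniformly in $c_0$. Hence, for each $j$, we have $|\mu_j|\le eC$ except with probability $e^{-p}$.

*Step 4: actual denoising.* Fix a centre $\mu$ satisfying this bound, and let $\phi(Z)=-n\big(r(\mu+\sigma Z)-r(\mu)\big)$. If $Z$ has law proportional to $e^\phi\mathcal N(0,I)$, then $\mu+\sigma Z$ has law (9). Moreover $\mathbb E[W_0\mid Z]=\phi(Z)$.

Smoothness gives $|W_0|\le n\sigma|\langle\nabla r_\omega(\mu),Z\rangle|+2Ln\sigma^2|Z|^2$. Since $d\le Ln$,
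$$\|W_0\|_{2p}\le Cn\sigma\sqrt p+Cn\sigma^2(d+4p)\le C\sqrt{c_0},\tag{10}$$
which is at most $b_0/e$ for small $c_0$. By convexity, $\phi(Z)\le-n\sigma\langle\nabla r(\mu),Z\rangle$, so $\|e^\phi\|_2\le C$.

By Lemma 5.1, the actual step from this centre is within $Ce^{-p}$ of the ideal step. Couple the actual and ideal chains until they first differ. They differ with probability at most $CJe^{-p}\le Cn^3e^{-p}$.

Finally, (4) gives $\pi_R(|x|>n)\le e^{-p}$ for large $n$, which bounds the effect of the output rule. Summing all the errors, the output law $\nu$ satisfies
$$\mathrm{TV}(\nu,\pi_R)\le Cn^3e^{-p}.$$

*Step 5: KL divergence.* For large $n$, the law $\nu$ is supported in $\mathbb B_n$. By Lemma 5.1, its density is at most $1+e^2(2\pi\sigma^2)^{-d/2}\le e^{Cn\log n}$.

Let $\theta_R$ minimize $F(\cdot,R)$. On $\mathbb B_n$, smoothness and strong convexity give
$$\pi_R(x)\ge\Big(\frac{\lambda n}{2\pi}\Big)^{d/2}e^{-(n+1)L|x-\theta_R|^2/2}\ge e^{-Cn^3}.$$
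So $w=d\nu/d\pi_R$ satisfies $\log w\le Cn^3$. For $w\ge1$ we have $w\log w\le(w-1)(1+\log w)$, and for $w\le1$ we have $w\log w\le0$. Therefore
$$\mathrm{KL}(\nu\|\pi_R)\le(1+Cn^3)\,\mathrm{TV}(\nu,\pi_R)\le Cn^6e^{-p}\le C\varepsilon/n .$$
This is at most $\varepsilon$ for $n\ge n_0$. ∎

**Proof of Corollary 5.2.** Choose a smooth radial cutoff $\chi$ that equals $1$ on $\mathbb B_{2a}$ and is supported in the interior of $\mathbb B_{3a}$. Let $\psi(\theta)=\Psi(|\theta|^2/2)$, where $\Psi$ is smooth and convex, vanishes on $[0,a^2/2]$, and has $\Psi'=1$ on $[2a^2,\infty)$. Then $\psi$ is convex and vanishes on $\mathbb B_a$, and $\nabla^2\psi=I$ outside $\mathbb B_{2a}$.

Replace each $\varphi\in\{f\}\cup\{h(\cdot,z)\}$ with
$$\tilde\varphi=\chi\cdot(\varphi-\varphi(0))+A\psi .$$
Take the constant $A$ large enough that $\nabla^2\tilde\varphi\succeq2I$ outside $\mathbb B_{2a}$. Inside $\mathbb B_{2a}$ we have only added a convex function. So the modified model satisfies the corresponding global assumptions, with the same $\lambda$ and with a new $L$ depending only on $L$ and $a$.

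On $\mathbb B_a$, each modified energy differs from the original by a constant. Hence its minimizer lies in $\mathbb B_{a/2}$, and the modified posterior $\tilde\pi$ has the same conditional law on $\mathbb B_a$ as the original posterior $\pi$.

Apply (1) with $q=\lambda a^2n/60\ge d$. Markov's inequality gives $\tilde\pi(\mathbb B_a^c)\le(2/\sqrt{30})^q\le e^{-q}$. Thus $\mathrm{TV}(\pi,\tilde\pi)\le\pi(\mathbb B_a^c)+e^{-q}$, for both $S$ and $R$. Run pathwise forgetting on the modified model, and apply Corollary 5.1 with $k=1$ and the triangle inequality. ∎

## Appendix C. Proofs in Section 6

**Proof of Theorem 6.1.**

*Part 1.* The two posteriors are Gaussian, with covariances $I/(n+1)$ and $I/(n-m+1)$. Put $t=m/(n+1)$. The divergence is smallest when the means agree, and then it equals $\frac d2(-t-\log(1-t))\ge dt^2/4$.

*Part 2.* Suppose the algorithm reads at most $\bar q=m/500$ retained records in expectation on every dataset. We may assume that it never reads a record twice.

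Let $S'$ consist of zeros. Put $N=n-m$, $g=\lfloor\sqrt N\rfloor$, $k_0=\lfloor N/2\rfloor$ and $k_1=k_0+g$. Under hypothesis $i\in\{0,1\}$, the retained records contain $k_i$ ones in uniformly random positions. The input law and the target law are
$$\mu_i=\mathcal N\Big(\frac{k_ie_1}{n+1},\frac I{n+1}\Big),\qquad \pi_i=\mathcal N\Big(\frac{k_ie_1}{N+1},\frac I{N+1}\Big).$$
Neither depends on the positions. Let $\nu_i$ be the output law, averaged over positions. By convexity, $\mathrm{KL}(\nu_i\|\pi_i)\le\varepsilon$.

Write $\mathrm{Aff}(P,P')=\int\sqrt{dP\,dP'}$. We use the standard bound
$$2\big(1-\mathrm{Aff}(P,P')\big)=\int\big(\sqrt{dP}-\sqrt{dP'}\big)^2\le\mathrm{KL}(P\|P').\tag{11}$$

*The targets are further apart than the inputs.* For large $n$,
$$\mathrm{Aff}(\mu_0,\mu_1)-\mathrm{Aff}(\pi_0,\pi_1)=e^{-\frac{g^2}{8(n+1)}}-e^{-\frac{g^2}{8(N+1)}}\ge\frac{e^{-1/8}g^2m}{8(n+1)(N+1)}\ge\frac m{10n}.\tag{12}$$

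*Few reads add little separation.* Halt the algorithm if it asks for more than $N/8$ records, and call this event $E$. By Markov's inequality, $E$ has probability at most $8\bar q/N$ under each hypothesis.

Suppose $t\le N/8$ reads have shown $s$ ones. The next record read is a one with probability $(k_i-s)/(N-t)$. For large $n$, these two probabilities lie in $[1/4,3/4]$ and differ by at most $8/(7\sqrt N)$. So their Bernoulli divergence, in either direction, is at most
$$\frac{64}{49N}\cdot\frac{16}3\le\frac7N .$$

Let $q_i(\theta)$ be the expected number of reads given $\theta$ under hypothesis $i$. The transcript consists of the algorithm's random seed and the values read before halting. By the chain rule and (11), the two transcript laws given $\theta$ have affinity at least $1-\frac7{2N}\min_iq_i(\theta)$.

The input densities satisfy $\sqrt{\mu_0\mu_1}\,\min_iq_i\le(\mu_0q_0+\mu_1q_1)/2$. Integrating over $\theta$, the joint laws of the input and the transcript have affinity at least $\mathrm{Aff}(\mu_0,\mu_1)-7\bar q/(2N)$.

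By the Cauchy–Schwarz inequality, the event $E$ contributes at most $8\bar q/N$ to this affinity. Outside $E$, the output is a function of the input and the transcript, and applying a function cannot decrease affinity. Since $N\ge n/2$,
$$\mathrm{Aff}(\nu_0,\nu_1)\ge\mathrm{Aff}(\mu_0,\mu_1)-\frac{23\bar q}{n}\ge\mathrm{Aff}(\mu_0,\mu_1)-\frac m{20n}.\tag{13}$$

*Conclusion.* Affinity is an inner product of unit vectors in $L^2$. So (11) and the Cauchy–Schwarz inequality give
$$\mathrm{Aff}(\nu_0,\nu_1)-\mathrm{Aff}(\pi_0,\pi_1)\le2\sqrt\varepsilon .$$
By (12) and (13), the left side is at least $m/(20n)$. Hence $\varepsilon\ge(m/40n)^2$, contrary to the hypothesis. ∎
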